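# Actor Width Limits of DRL-based Resource Allocation in Remote State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep reinforcement learning (DRL) schedulers for remote state estimation have been scaled up by sorting the outputs of an actor network whose width grows logarithmically with the system. We determine the cost of such a narrow layer. We consider $N$ sensors that share $M=\Theta(N)$ orthogonal channels over independent, monotone Markov links, with uniformly regular plant and channel parameters. The actors are ReLU networks of bounded depth and polynomial size. The answer depends on one number, the open-loop load $\Lambda$. If $\Lambda>1$, a single hidden layer of width $d$ forces a per-sensor mean-square error (MSE) of order at least $(N/(d\ln^2N))^{\Lambda-1}$, whatever the weights. Under a stability margin, an explicit actor with four hidden layers attains this exponent. The best per-sensor MSE is then $(N/d)^{\max\{\Lambda-1,0\}}N^{o(1)}$ for $d\le N$ and $d\to\infty$. Hence bounded per-sensor MSE allows a layer of constant width when $\Lambda$ is bounded below one, but requires every hidden layer to have width $\Omega(N/\ln N)$ when $\Lambda$ is bounded above one. For identical sensors on memoryless links and a fixed integer ratio $N/M$, an actor with a layer of width $o(N/\ln N)$ is asymptotically no better than round robin.

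## I. Introduction

Wireless networked control systems rely on remote estimators that track many unstable plants over shared channels. Optimal scheduling quickly becomes intractable as such a system grows, so the scheduler is often a trained neural network (NN).

Pang, Liu, Li and Vucetic [1] scaled this approach to about fifty sensors. For orthogonal multiple access (OMA), their actor NN produces one score per sensor, and the $M$ highest scores receive the channels in order. Its hidden layers have widths $\lceil70K\rceil$, $\lceil50K\rceil$ and $\lceil30K\rceil$, where $K=\sqrt{N/M}\log_2(M+1)$. At a fixed sensor-to-channel ratio (SCR) $N/M$, these widths are $O(\ln N)$. Two questions follow:

1. Can such an actor keep the MSE per sensor bounded as the system grows?
2. If not, how fast must the MSE grow for a given width, even with the best weights?

### A. Related Work

**DRL-based Scheduling.** Leong et al. [2] applied deep Q-learning to sensor scheduling. The action mappings of [1] and the structure-enhanced algorithms of [3] reach larger systems. These works assess their networks by simulation.

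**Stability Conditions.** Conditions for the existence of a stabilizing scheduler are given in [1], [4], with no limit on its complexity. Kundu and Quevedo [5] study stabilization by periodic schedules that use no feedback.

**Bottlenecks in Networks and Schedulers.** A narrow ReLU layer limits the number of linear regions of a network [6]. A low-rank output layer limits the label sets [7] and the top-ranked sets [8] that can be produced. Our counting lemma is a standard argument of this type, and our trigonometric output layer uses the same idea as the Fourier layer of [7]. Limits on scheduling information have been studied for random access [9] and for queues [10].

### B. Limitations and Challenges

**1) No link between width and estimation error.** The results in [6]–[8] show that some outputs are unreachable. They do not say whether a scheduler needs those outputs. We know of no earlier bound on remote estimation MSE in terms of actor width.

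**2) Unbounded costs and no memory.** The MSE grows exponentially with the age of information (AoI), so a good actor must handle arbitrarily long loss bursts. The actor also has no slot counter, so it cannot directly follow a periodic schedule.

### C. Contributions

The results concern OMA with the sorting map of [1], under Assumptions 1 and 2 below. Table I summarizes them.

**1) A lower bound for all weights.** For $\Lambda>1$, one hidden layer of width $d$ forces the per-sensor MSE to grow as $(N/d)^{\Lambda-1}$, up to logarithmic factors. No training method can avoid this, even with full channel state information (CSI).

**2) An actor with the matching exponent.** Under a stability margin (Assumption 3), we construct a stationary deterministic actor whose last hidden layer has width at most $d$ and which attains the exponent. Its earlier layers have polynomial width.

**3) No gain over round robin.** For identical sensors, memoryless links and a fixed integer SCR, narrow actors have no asymptotic advantage over round robin at any load.

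**Table I.** Best per-sensor MSE under Assumptions 1–3, for a fixed load $\Lambda$.

| Narrowest hidden layer | $\Lambda<1$ | $\Lambda>1$ |
|---|---|---|
| $d=\Theta(\ln N)$, as in [1] | $\Theta(1)$ | $N^{\Lambda-1+o(1)}$ |
| $d=N^{\omega}$, $0<\omega<1$ | $\Theta(1)$ | $N^{(1-\omega)(\Lambda-1)+o(1)}$ |
| $d=N$ | $\Theta(1)$ | $\Theta(1)$ |

**Outline:** Section II gives the model and Section III the results. Section IV constructs the actor, Section V evaluates an example, and Section VI concludes. The main proofs are in the appendices.

**Notations:** $(x)^+=\max\{x,0\}$ is the ReLU function and $\rho(\cdot)$ is the spectral radius. We fix $\nu\in(0,1/2)$ and an integer $L\ge4$. The symbols $c$ and $C$ denote positive constants that depend only on $\nu$ and $L$ and may change from line to line.

## II. System Model of Remote State Estimation

### A. Remote State Estimation

As in [1], sensor $n$ runs a steady-state Kalman filter, with error covariance $\bar{\mathbf P}_n$, for a plant with system matrix $\mathbf A_n$ and noise covariance $\mathbf W_n$. Its AoI starts at $\tau_n(0)=1$. If its packet is received in slot $t$, then $\tau_n(t+1)=1$. Otherwise $\tau_n(t+1)=\tau_n(t)+1$. The MSE at AoI $\tau$ is the nondecreasing function

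$$J_n(\tau)=\operatorname{Tr}f_n^{\tau}(\bar{\mathbf P}_n),\qquad f_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^{\mathrm T}+\mathbf W_n .$$

Write $a_n=\rho^2(\mathbf A_n)$.

**Assumption 1.** The SCR $N/M$ and all $a_n$ lie in $[1+\nu,1/\nu]$. Moreover, $\nu a_n^\tau\le J_n(\tau)\le a_n^\tau/\nu$ for all $n$ and $\tau$.

An unstable plant satisfies the last condition for some $\nu$ if $\mathbf W_n$ is positive definite and the eigenvalues of largest modulus are semisimple.

### B. Wireless Channel Model

In each slot, the $M$ channels are assigned to $M$ distinct sensors. Link $(n,m)$ has gain $g_{n,m}(t)$ in a finite set, and $\mathbf G(t)$ collects these gains. A packet sent at gain $g$ is lost with a probability that is nonincreasing in $g$. We attach a loss indicator to every link and slot, whether the link is used or not. Given the gains, these indicators are independent.

**Assumption 2.** The $NM$ gains are independent stationary Markov chains. The links of sensor $n$ share a transition matrix $\mathbf Q_n$ whose entries are at least $\nu$. This matrix is monotone, meaning that it maps nonincreasing functions of the gain to nonincreasing functions. The stationary loss probability $p_n$ of these links lies in $[\nu,1-\nu]$.

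This is a subclass of the Markov model of [1]. It includes static, memoryless and positively correlated Gilbert–Elliott links. Only our upper bounds need the next condition.

**Assumption 3.** $\max_na_n\cdot\max_np_n\le1-\nu$.

For static links, this is the sufficient stability condition of [1] with a margin.

### C. Actor NN and Action Mapping

**Definition 1.** A *$d$-actor* is a feedforward network with input $(\mathbf G(t),\boldsymbol\tau(t))$, at most $L$ hidden ReLU layers and $N$ affine outputs, called scores. Each layer feeds only the next one. Every hidden layer has width at most $N^L$, and at least one has width at most $d$. The weights are arbitrary real numbers. Channel $m$ goes to the sensor with the $m$th largest score, with ties broken by index.

The deployed OMA actor of [1] is a $\lceil30K\rceil$-actor for large $N$, since its output tanh does not change the order of the scores.

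## III. Problem Formulation and Width Limits

### A. Problem Formulation

The per-sensor average MSE of a policy $\pi$ is

$$\bar J(\pi)=\limsup_{t_1\to\infty}\frac1{Nt_1}\sum_{t=0}^{t_1-1}\sum_{n=1}^N\mathbb E\,J_n(\tau_n(t)).$$

Let $J_d^*$ be its infimum over $d$-actors.

**Definition 2.** The *open-loop load* is

$$\Lambda=\frac1M\sum_{n=1}^N\alpha_n,\qquad \alpha_n=\frac{\ln a_n}{\ln(1/p_n)}.$$

Since $a_np_n^x<1$ exactly when $x>\alpha_n$, the number $\alpha_n$ is the share of slots that sensor $n$ needs when its attempts are evenly spaced and independent. Under Assumptions 1 and 2, $\alpha_n$ and $\Lambda$ lie in $[c,C]$.

### B. Lower Bounds

A policy has *budget* $B\ge1$ if all its channel assignments belong to one fixed set of size at most $e^B$. Its choice within that set may depend on anything, including future losses.

**Lemma 1.** Every $d$-actor has budget $Cd\ln N$.

*Proof.* Let $F(h,d)$ be the largest number of sign vectors in $\{-,0,+\}^h$ that $h$ affine functions take on $\mathbb R^d$. The recursion $F(h,d)\le F(h-1,d)+2F(h-1,d-1)$ gives $F(h,d)\le(2h+1)^d$.

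View all later layers as functions of the narrow layer's output. Once the signs in the intermediate layers are fixed, the inputs of the next layer are affine. The signs of the $\binom N2$ score differences determine the assignment. So there are at most $(2N^L+1)^{d(L-1)}N^{2d}$ assignments. ∎

**Proposition 1.** Let Assumptions 1 and 2 hold and let $\Lambda>1$. Every policy $\pi$ with budget $B$ satisfies

$$\bar J(\pi)\ge c\left(\frac r{\ln r}\right)^{\Lambda-1},\qquad r=\max\{N/B,\,3\}.\tag{1}$$

In particular,

$$J_d^*\ge c\left(\frac N{d\ln^2N}\right)^{\Lambda-1}.\tag{2}$$

*Proof.* See Appendix A.

**Proposition 2.** Let Assumptions 1 and 2 hold. Suppose that all sensors have the same plant and the same memoryless link law, and that the SCR is an integer. Keep these fixed as $N\to\infty$. Let $J_{\rm RR}\in(0,\infty]$ be the per-sensor MSE of serving $N/M$ blocks of $M$ sensors in turn. Then $J_{\rm RR}$ does not depend on $N$, and policies $\pi_N$ with budget $o(N)$ satisfy

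$$\liminf_{N\to\infty}\bar J(\pi_N)\ge J_{\rm RR}.$$

This applies to $d$-actors with $d=o(N/\ln N)$.

*Proof.* See Appendix B.

### C. Achievability

**Proposition 3.** Let Assumptions 1–3 hold. There is $d_0=d_0(\nu)$ such that for $d_0\le d\le N$, some $d$-actor $\pi$ with four hidden layers satisfies

$$\bar J(\pi)\le C\ln(2N/d)\,(N/d)^{(\Lambda-1)^++C/\sqrt d}.\tag{3}$$

If $\Lambda\ge1+\nu$, the logarithmic factor can be dropped. If $\Lambda\le1-\nu$, then $\bar J(\pi)\le C$.

*Proof.* See Section IV and Appendix C.

Propositions 1 and 3, with the trivial bound $\bar J\ge\nu$, give the exact exponent.

**Corollary 1.** Under Assumptions 1–3, as $d\to\infty$ with $d\le N$,

$$J_d^*=(N/d)^{(\Lambda-1)^+}N^{o(1)}.$$

**Remark 1.** Let Assumptions 1–3 hold and let $\Lambda\ge1+\nu$. For every choice of weights, the actor of [1] has per-sensor MSE at least $c(N/\ln^3N)^{\Lambda-1}$, whereas an $N$-actor keeps it bounded. By (1), bounded MSE requires every hidden layer to have width $\Omega(N/\ln N)$. For $d\ge\ln^2N$, the upper and lower bounds differ by a factor $O((\ln N)^{2(\Lambda-1)})$.

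## IV. Actor NN Design

The actor runs a periodic schedule on most channels and reserves $k$ channels for sensors whose packets are late. Set

$$k=\lfloor d/R_0\rfloor,\qquad R=N/k,\qquad P^*=\min\{\ln R,\ \delta\sqrt k\}.$$

Choose a prime $P\in[P^*/2,P^*]$, which exists by Bertrand's postulate. The constant $\delta\in(0,1]$ depends only on $\nu$ and is fixed in Appendix C. We then take $R_0\ge3$ large, and finally $d_0$ large.

These choices make $P$ and $N$ larger than any required constant. They also make $kP/N\le(\ln R)/R$ and $P^3/N$ smaller than any required constant. We use these facts without further comment.

### A. Periodic Schedule

Assumption 3 gives $\alpha_n\le1-c$. Put

$$\Lambda'=\max\{\Lambda,\max_n\alpha_n\},\qquad j_n=\lfloor P\alpha_n/\Lambda'\rfloor-1,\qquad x_n=j_n/P .$$

Then $1\le j_n\le P-1$, $x_n\ge\alpha_n/\Lambda'-2/P$ and $\sum_nx_n\le M-N/P$. A *phase* is an element of $\{0,\dots,P-1\}$, with arithmetic modulo $P$.

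**Lemma 2.** There are sensor sets $\mathcal S_\phi$ of size $M-k$, one for each phase, and a partition of the sensors into groups $\Gamma_0,\dots,\Gamma_{k-1}$ of size at most $2R$, with the following properties.

- (a) Among any $\ell$ consecutive phases, for any $\ell\ge1$, at least $x_n\ell-1$ have $n\in\mathcal S_\phi$.
- (b) $|\mathcal S_\phi\setminus\mathcal S_\psi|\ge cN/P$ whenever $\phi\ne\psi$.
- (c) No group is contained in any $\mathcal S_\phi$.

*Proof.* We use regular binary sequences [11]. Give the sensors with a common value $j_n=j$ the shifts $h=0,1,\dots,P-1,0,1,\dots$ in turn. Put such a sensor in $\mathcal S_\phi$ when

$$\lfloor j(\phi+h+1)/P\rfloor>\lfloor j(\phi+h)/P\rfloor .$$

Telescoping gives (a).

Call each complete run of $P$ shifts a *ring*. Fewer than $P^2$ sensors lie outside rings. A ring contributes exactly $j$ sensors to each phase, so $|\mathcal S_\phi|\le\sum_nx_n+P^2\le M-k$.

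For $\phi\neq\psi$, every ring meets $\mathcal S_\phi\setminus\mathcal S_\psi$. Otherwise a nonempty proper subset of $\mathbb Z_P$ would be invariant under a nonzero shift, which is impossible for prime $P$.

Protect $\lfloor(N-M)/P\rfloor\ge cN/P$ rings. At least $M$ sensors are unprotected, so each $\mathcal S_\phi$ can be filled up to size $M-k$ with unprotected sensors. This keeps (a), and the protected rings give (b). Finally, form $k$ groups of nearly equal size, each containing a protected ring. This gives (c). ∎

Join sensor $n$ to phase $\phi$ when $n\in\mathcal S_\phi$. This bipartite graph has maximum degree $M-k$. By König's theorem, it has a proper edge coloring $\chi(n,\phi)\in\{1,\dots,M-k\}$.

### B. Scheduling Policy

Let $T_n$ be positive integer deadlines, chosen in Appendix C. Define the integer keys

$$v_\psi=P\,|\{n\in\mathcal S_\psi:\tau_n=1\}|+\psi,\qquad v'_n=N(\tau_n-T_n)+n .$$

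The keys within each family are distinct. In each slot, the policy takes three steps.

1. It sets $\phi=1+\arg\max_\psi v_\psi$. The sensors that have just succeeded thus serve as a clock.
2. It gives channel $\chi(n,\phi)$ to each $n\in\mathcal S_\phi$.
3. In each group $\Gamma_i$, it selects the sensor $n_i\notin\mathcal S_\phi$ with the largest key $v'_n$. It gives this sensor channel $M-k+1+((i+\phi)\bmod k)$.

Two properties follow. First, each link can be used in at most one phase, because the coloring is proper and $P\le k$. Second, the sensor with the largest key $v'_n$ in a group, called its *leader*, is always scheduled.

### C. ReLU Implementation

Layer 1 holds $\tau_n$ and $(2-\tau_n)^+=\mathbf 1\{\tau_n=1\}$. Layer 2 holds all $(v_\psi-v_{\psi'})^+$ and $(v'_j-v'_n)^+$. Write $\Delta_\phi=\sum_\psi(v_\psi-v_{\phi-1})^+$. Layer 3 holds

$$z_\phi=(1-\Delta_\phi)^+,\qquad z_{n,\phi}=\Big(1-\Delta_\phi-\sum_{j\in\Gamma_i\setminus\mathcal S_\phi}(v'_j-v'_n)^+\Big)^+\quad(n\in\Gamma_i\setminus\mathcal S_\phi).$$

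Here $z_\phi$ indicates that the phase is $\phi$, and $z_{n,\phi}$ indicates in addition that $n=n_i$. These three layers have width at most $N^3$.

Let $\vartheta_n=2\pi n/N$. Layer 4 holds all $z_\phi$ and, for each group, the numbers $1+\cos\vartheta_{n_i}$ and $1+\sin\vartheta_{n_i}$. These are nonnegative affine functions of layer 3. The width of layer 4 is $P+2k\le d$.

Take $0<\eta<(1-\cos(2\pi/N))/k$. The score of $n\in\Gamma_i$ is

$$\cos(\vartheta_n-\vartheta_{n_i})+\sum_\phi z_\phi b_{n,\phi},\qquad b_{n,\phi}=\begin{cases}3(M+1-\chi(n,\phi)),&n\in\mathcal S_\phi,\\-\eta\,((i+\phi)\bmod k),&n\notin\mathcal S_\phi.\end{cases}$$

It is affine in layer 4. The members of $\mathcal S_\phi$ rank first, in the order given by $\chi$. The selected sensors have scores in $(1-\eta k,1]$ and rank next, in the order of step 3. All other scores are below $1-\eta k$. Sorting therefore implements the policy exactly.

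## V. Numerical Example

Take the radio parameters of [1]: power 23 dBm, noise $-60$ dBm, code rate 2, blocklength 200, and gains $10^{-8},\dots,10^{-1}$. The loss probability is almost one at the lowest gain and negligible at the others. For illustration, let the gains be uniform and memoryless, and let $\rho(\mathbf A_n)=1.3$, the upper end of the range in [1]. Then

$$p_n\approx1/8,\qquad a_np_n\approx0.21,\qquad\Lambda\approx0.252\,N/M .$$

The system can be stabilized at every SCR, but the width transition occurs at an SCR of about $3.96$. At SCR $8$ we have $\Lambda\approx2.02$, so the per-sensor MSE of any logarithmic-width actor grows at least linearly in $N$.

These asymptotic statements do not conflict with the experiments in [1]. There the SCR is at most $3$, $N\le51$, and the hidden layers are still wider than $N$.

## VI. Conclusions

We have determined the MSE exponent imposed by one narrow hidden layer in an OMA scheduler, under regularity conditions and a stability margin. Logarithmic width cannot keep the per-sensor MSE bounded once the open-loop load stays above one.

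The matching actor uses known plant and loss parameters and has three wide layers. We do not claim that training finds it, or that an actor whose layers are all narrow can match it. These questions remain open, as do the exact logarithmic factor and the non-orthogonal access schemes of [1].

## Appendix A: Proof of Proposition 1

**1) Fixed attempts.** Any $\kappa$ attempts of sensor $n$, in prescribed distinct slots and on prescribed channels, all fail with probability at least $p_n^\kappa$.

By independence of the links, it suffices to treat one link. Condition on the gain at the first attempt. The probability that this attempt fails is nonincreasing in that gain. By monotonicity of $\mathbf Q_n$, so is the probability that all later attempts fail. Two nonincreasing functions of one random variable are nonnegatively correlated, so the claim follows by induction.

**2) All schedules at once.** Fix $s\ge1$. Let $T_n=\lceil s/\ln a_n\rceil$ and $T=\max_nT_n\le Cs$. For $t\ge T$, let $u$ range over the at most $e^{TB}$ sequences of allowed assignments for slots $t-T,\dots,t-1$.

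Let $\kappa_n(u)$ count the attempts of sensor $n$ in the last $T_n$ of these slots. Let $X_t(u)$ count the sensors for which all these attempts fail, and put $\mu(u)=\sum_np_n^{\kappa_n(u)}$.

For fixed $u$, $X_t(u)$ is a sum of independent indicators with mean at least $\mu(u)$. Hence

$$\mathbb Ee^{-X_t(u)}\le e^{-(1-1/e)\mu(u)}\le e^{-\mu(u)/2}.$$

The standard maximal inequality argument [12] gives

$$\mathbb E\max_u\big(\mu(u)/2-X_t(u)\big)\le\ln\sum_u\mathbb Ee^{\mu(u)/2-X_t(u)}\le TB .$$

So the sequence $U_t$ that the policy actually uses satisfies

$$\mathbb EX_t(U_t)\ge\tfrac12\mathbb E\mu(U_t)-TB.\tag{4}$$

Each sensor counted by $X_t(U_t)$ has $\tau_n(t)>T_n$, and thus MSE at least $\nu e^s$.

**3) The channel constraint.** Jensen's inequality with weights $\alpha_n/(M\Lambda)$ gives

$$\mu(u)\ge\frac{M\Lambda}{\max_n\alpha_n}\exp\Big(-\frac1{M\Lambda}\sum_n\kappa_n(u)\ln a_n\Big).$$

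The prefactor is at least $cN$. An attempt of sensor $n$ is counted for at most $T_n$ values of $t$, and there are $M$ attempts per slot. Therefore

$$\sum_{t=T}^{t_1-1}\sum_n\kappa_n(U_t)\ln a_n\le t_1M\big(s+\ln(1/\nu)\big).$$

By Jensen's inequality over $t$, the time average of $\mathbb E\mu(U_t)$ has lower limit at least $cNe^{-s/\Lambda}$. With (4), this yields

$$\bar J(\pi)\ge\nu e^s\big(c_1e^{-s/\Lambda}-C_1sB/N\big).\tag{5}$$

**4) Choice of $s$.** Take a constant $C_2\ge\max\{3,\,2C_1\Lambda/c_1\}$ and set $s=\Lambda\ln(r/(C_2\ln r))$.

If $s<1$, then $r/\ln r\le C$, and (1) follows from $\bar J\ge\nu$. Otherwise $r=N/B$ and $s\le\Lambda\ln r$, so the second term in (5) is at most half the first. Then $\bar J(\pi)\ge ce^{s(1-1/\Lambda)}$, which gives (1). Lemma 1 gives (2). ∎

## Appendix B: Proof of Proposition 2

Drop the sensor index from $J_n$ and $p_n$. Use the notation of Appendix A, with all $T_n$ equal to a fixed $T$. Let $\Psi$ be the piecewise linear interpolation of $\kappa\mapsto p^\kappa$ between integers. It is convex and $\sum_n\kappa_n(u)=TM$, so $\mu(u)\ge N\Psi(TM/N)$.

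Hoeffding's lemma and the maximal inequality give $\mathbb E\max_u(\mu(u)-X_t(u))\le\sqrt{NTB/2}$. Hence, for $t\ge T$,

$$\frac1N\sum_n\Pr[\tau_n(t)>T]\ge\Psi(TM/N)-\sqrt{\frac{TB}{2N}}.\tag{6}$$

Under round robin, every $\kappa_n$ is $\lfloor TM/N\rfloor$ or $\lceil TM/N\rceil$, so the left side equals $\Psi(TM/N)$. Thus

$$J_{\rm RR}=J(1)+\sum_{T\ge1}\big(J(T+1)-J(T)\big)\Psi(TM/N).$$

Expand the cost of $\pi_N$ in the same way. All terms are nonnegative, so we may keep only those with $T\le T_0$ and apply (6). Let $N\to\infty$ and then $T_0\to\infty$. ∎

## Appendix C: Proof of Proposition 3

We bound the expected cost of the policy in Section IV uniformly in $t$. Let $\mathcal F_t$ be generated by the packet outcomes before slot $t$. The policy ignores CSI, so its phase $\phi(t)$ and its action are $\mathcal F_t$-measurable.

**1) Conditional loss probabilities.** Each outcome history is an intersection of events that concern one link each. So the links remain independent given $\mathcal F_t$. A link last used $\ell\ge1$ slots ago has conditional state law $\boldsymbol\lambda\mathbf Q_n^\ell$ for some law $\boldsymbol\lambda$. A link that has never been used has the stationary law.

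The attempts in slot $t$ are therefore conditionally independent. Each succeeds with probability at least $\nu^2$, because the best gain has probability at least $\nu$ and gives success with probability at least $\nu$. If $\ell\ge P$ or the link has never been used, Doeblin's contraction bounds the loss probability by

$$q_n=p_n+(1-\nu)^P\in[\nu,1].$$

**2) The clock.** Call slot $t$ a *slip* if $\phi(t+1)\ne\phi(t)+1$. Only $k$ scheduled sensors lie outside $\mathcal S_{\phi(t)}$. So there is no slip if more than $k$ sensors of $\mathcal S_{\phi(t)}\setminus\mathcal S_\psi$ succeed for every $\psi\ne\phi(t)$. Lemma 2(b), Hoeffding's inequality and a union bound give

$$\Pr[t\text{ is a slip}\mid\mathcal F_t]\le\xi:=e^{-c_0N/P},\tag{7}$$

where $c_0$ depends only on $\nu$.

Call slot $t$ *clean* if none of the preceding $P$ slots is a slip. This event is $\mathcal F_t$-measurable. Since each link is used in at most one phase, the bound $q_n$ applies to every attempt in a clean slot.

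Call a sensor–slot pair $(n,t)$ *regular* if $t$ is clean and $n\in\mathcal S_{\phi(t)}$. For any fixed finite set $\mathcal W$ of pairs, successive conditioning gives

$$\mathbb E\prod_{(n,t)\in\mathcal W\text{ regular}}\frac{\mathbf 1\{n\text{ fails in slot }t\}}{q_n}\le1.\tag{8}$$

Now take disjoint time intervals $I_1,I_2,\dots$, and suppose that at most $Z$ slips occur in them or in the $P$ slots before any of them. Each slip breaks at most one run of consecutive phases and makes at most $P$ slots unclean. By Lemma 2(a), the number of regular pairs of sensor $n$ in these intervals is at least

$$\sum_j(x_n|I_j|-1)-2PZ.\tag{9}$$

**3) Deadlines.** We have $x_n\ln(1/q_n)\ge(\ln a_n)/\Lambda'-C/P$. Hence, for a suitable $C_3=C_3(\nu)$,

$$q_n^{x_n}\le a_n^{-\theta},\qquad\theta:=1/\Lambda'-C_3/P\in[c,C].$$

For a small constant $\epsilon\in(0,1)$ fixed in step 7, define $s$ and $T_n$ by

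$$Re^{-\theta s}=\epsilon,\qquad T_n=\lceil s/\ln a_n\rceil .$$

Then $T:=\max_nT_n\le C\ln(2N/d)$. Call sensor $n$ *late* if $\tau_n>T_n$.

**4) Sensors that are not late.** Let $\ell\le T_n$. Apply (8) and (9) to the last $\ell$ slots, and separate the event that a slip occurs in the last $\ell+P$ slots. This gives

$$\Pr[\tau_n(t)>\ell]\le a_n^{-\theta\ell}/\nu+(T+P)\xi .$$

Since $e^s\le N^C$ and $\xi\le e^{-c_0N/\ln N}$, the slip term contributes at most a constant to the cost. Therefore

$$\mathbb E\big[J_n(\tau_n(t))\mathbf 1\{\tau_n(t)\le T_n\}\big]\le C\sum_{\ell=0}^{T_n-1}a_n^{(1-\theta)\ell}.\tag{10}$$

**5) Late sensors as a queue.** Fix a group $\Gamma$ and a time $t$, and put $a=\max_na_n$. Call $(n,u)$ an *arrival* if $\tau_n(u)=T_n+1$. For $0\le\ell<t$, let $A_\ell$ count the arrivals in $\Gamma\times[t-\ell,t]$. Let $S_\ell$ count the slots in $[t-\ell,t-1]$ in which the leader of $\Gamma$ succeeds.

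Suppose that $\Gamma$ has a late sensor at time $t$. No sensor is late at time $0$. So for some $\ell<t$, the group has a late sensor at every time in $[t-\ell,t]$ and has none at time $t-\ell-1$.

In that period the leader is late, and each of its successes removes a late sensor. The number of late sensors at time $t$ is thus at most $A_\ell-S_\ell\le y^{A_\ell-S_\ell}$, where $y=4/\nu^2$. Each of them has $\tau_n(t)\le T_n+\ell+1$. The expected total MSE of the late sensors of $\Gamma$ is therefore at most

$$Ce^s\sum_{\ell=0}^{t-1}a^\ell\,\mathbb E\,y^{A_\ell-S_\ell}.\tag{11}$$

**6) Three moment bounds.** Fix $\ell$, and let $Z$ count the slips in the $\ell+T+P$ slots before $t$.

*Successes.* Put $w=\max_nq_n+1/y$. Assumption 3 gives $aw\le1-\nu/2$, and so $\nu\le w\le1$. In a clean slot, the conditional mean of $y^{-\mathbf 1\{\text{leader succeeds}\}}$ is at most $w$. In any other slot it is at most one. At least $\ell-PZ$ of the $\ell$ slots are clean. Successive conditioning gives

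$$\mathbb E\big[y^{-S_\ell}\nu^{PZ}\big]\le w^\ell.\tag{12}$$

*Arrivals.* An arrival $(n,u)$ requires that sensor $n$ has no success in the window $[u-T_n,u-1]$. Different arrivals of one sensor have disjoint windows. Fix a set $\mathcal A\subseteq\Gamma\times[t-\ell,t]$ whose elements can all be arrivals together, and apply (8) to their windows.

When they are all arrivals, (9) and $|\Gamma|\le2R$ show that the product in (8) is at least $(\nu e^{\theta s})^{|\mathcal A|}\nu^{4RPZ}$. Hence

$$\mathbb E\big[\mathbf 1\{\text{all elements of }\mathcal A\text{ are arrivals}\}\,\nu^{4RPZ}\big]\le(e^{-\theta s}/\nu)^{|\mathcal A|}.$$

For $Y\ge1$, multiply by $Y^{|\mathcal A|}$ and sum over $\mathcal A$ to obtain

$$\mathbb E\big[Y^{A_\ell}\nu^{4RPZ}\big]\le(1+Ye^{-\theta s}/\nu)^{2R(\ell+1)}\le e^{2(\ell+1)Y\epsilon/\nu}.\tag{13}$$

*Slips.* For $V\ge1$, (7) gives

$$\mathbb E\,V^Z\le e^{(\ell+T+P)V\xi}.\tag{14}$$

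**7) Combining the bounds.** Choose $\gamma\in(0,1/2)$ with $(1-\nu/2)\nu^{-2\gamma}\le1-\nu/4$, so that $aw^{1-2\gamma}\le1-\nu/4$. Put $Y=y^{1/\gamma}$ and $V=\nu^{-5RP/\gamma}$. Then, pointwise,

$$y^{A_\ell-S_\ell}\le\big(y^{-S_\ell}\nu^{PZ}\big)^{1-2\gamma}\big(Y^{A_\ell}\nu^{4RPZ}\big)^\gamma\big(V^Z\big)^\gamma .$$

Fix $\epsilon$ so that $2Y\epsilon/\nu\le\nu/16$. Since $RP\le\delta^2N/P$, we can fix $\delta$ so that $V\xi\le e^{-c_0N/(2P)}$. Both choices depend only on $\nu$. For large $N$, we then have $(T+P)V\xi\le\nu/16$.

Hölder's inequality and (12)–(14) now give

$$a^\ell\,\mathbb E\,y^{A_\ell-S_\ell}\le C\big((1-\nu/4)e^{\nu/8}\big)^\ell\le Ce^{-\nu\ell/8}.$$

So (11) is at most $Ce^s$. Summed over the $k$ groups and divided by $N$, the late sensors contribute at most $Ce^s/R\le Ce^{(1-\theta)s}$. Together with (10),

$$\bar J(\pi)\le Ce^{(1-\theta)s}+C\max_n\sum_{\ell=0}^{T_n-1}a_n^{(1-\theta)\ell}.\tag{15}$$

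**8) The exponent.** We have $1/\theta-1\le(\Lambda-1)^++C/P$. Also $1/P\le2/\ln R+C/\sqrt d$ and $R\le CN/d$. Therefore

$$e^{(1-\theta)s}=(R/\epsilon)^{1/\theta-1}\le C(N/d)^{(\Lambda-1)^++C/\sqrt d}.$$

The sum in (15) is at most $T\max\{1,e^{(1-\theta)s}\}$, which proves (3). If $\Lambda\ge1+\nu$, then $\theta\le1-c$, and the geometric sum is at most $Ce^{(1-\theta)s}$. If $\Lambda\le1-\nu$, then $\Lambda'\le1-c$ and $\theta\ge1+c$, so (15) is bounded. ∎

## References

[1] G. Pang, W. Liu, Y. Li, and B. Vucetic, "DRL-based resource allocation in remote state estimation," arXiv:2205.12267, 2022.

[2] A. S. Leong, A. Ramaswamy, D. E. Quevedo, H. Karl, and L. Shi, "Deep reinforcement learning for wireless sensor scheduling in cyber-physical systems," *Automatica*, vol. 113, 2020.

[3] J. Chen, W. Liu, D. E. Quevedo, S. R. Khosravirad, Y. Li, and B. Vucetic, "Structure-enhanced DRL for optimal transmission scheduling," *IEEE Trans. Wireless Commun.*, 2024.

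[4] W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels," arXiv:2104.04181, 2021.

[5] A. Kundu and D. E. Quevedo, "Design of periodic scheduling and control for networked systems under random data loss," arXiv:2010.08447, 2020.

[6] T. Serra, C. Tjandraatmadja, and S. Ramalingam, "Bounding and counting linear regions of deep neural networks," in *Proc. ICML*, 2018.

[7] A. Grivas, A. Vergari, and A. Lopez, "Taming the sigmoid bottleneck: Provably argmaxable sparse multi-label classification," in *Proc. AAAI*, 2024.

[8] O. Weller, M. Boratko, I. Naim, and J. Lee, "On the theoretical limitations of embedding-based retrieval," arXiv:2508.21038, 2025.

[9] J. Kang and W. Yu, "Minimum feedback for collision-free scheduling in massive random access," *IEEE Trans. Inf. Theory*, 2021.

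[10] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," *Oper. Res.*, 2020.

[11] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, 1985.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
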